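\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\MS}{\mathrm{MS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Mean Score of SynthID-Text: A Sharp Detection Law for Every Language Model and Every Number of Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SynthID-Text watermarks each of $T$ tokens with an $m$-layer tournament. Omidi, Dong and Wang derived a formula for the true positive rate (TPR) of its mean score and concluded that the TPR is unimodal in $m$. Their derivation treats the observed $g$-values as independent, leaves the collision probabilities undetermined, and has no error term.

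Assuming only ideal pseudorandomness, we determine the TPR for every autoregressive model and every bounded $g$-value distribution, up to an error $O(\ln(mT)/\sqrt{mT})$. This error bound is tight. A token of surprisal $I$ carries signal in about $\min(m,I/\kappa)$ layers, for an explicit constant $\kappa$. For Bernoulli(0.5) values, the total signal of a distribution with entropy $H$ lies between $H/\ln 2$ and $H/\ln(27/16)$, and both constants are sharp. These results locate the depth at which detection collapses. They also show that the TPR can swing between chance and certainty arbitrarily often, give a condition that restores unimodality at high entropy, and show that Bernoulli(0.5) is not always the best choice.
\end{abstract}

\section{Introduction}

A generative watermark lets the provider of a large language model (LLM) recognize the model's output. The sampler correlates each token with keyed pseudorandom numbers, and the detector tests for this correlation \cite{aaronson,kgw}.

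{\bf SynthID-Text} \cite{synthid} creates the correlation by a knockout tournament with $m$ layers. Each layer gives every token a pseudorandom \emph{$g$-value}, and the larger value wins a match. The simplest detector averages the $n=mT$ values belonging to the $T$ tokens of a text. Its performance is measured by the TPR at a false positive rate (FPR) $\epsilon$.

Omidi, Dong and Wang \cite{odw} studied how this TPR depends on $m$. Their main result (Theorem 7 and Corollaries 1--2 there) is a Gaussian formula with two branches. It rises until the first layer $M$ at which all collision probabilities equal one, and then falls to $\epsilon$. The derivation takes the observed $g$-values to be independent, the average collision probability to be constant before layer $M$, and $M$ to be finite. In an actual tournament, each collision probability is a random function of the earlier layers. It never reaches one unless the token was deterministic to begin with.

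\emph{We determine the TPR curve of the actual tournament, with an error bound that is uniform over models, vocabularies, text lengths and depths.} The method is to condition on the generated text and follow the probability of each winning token through the layers.

\noindent{\bf Theoretical Findings:}
\begin{enumerate}[leftmargin=*,nosep]
\item For every model, $\TPR_m=\E\,\Phi(\Lambda_m-z)+O(\ln n/\sqrt n)$, where $z=\Phi^{-1}(1-\epsilon)$ and $\Lambda_m$ is a normalized sum of per-token \emph{effective depths} (Theorem~\ref{thm:main}). The logarithm in this bound is necessary (Theorem~\ref{thm:tight}).
\item The effective depth of a token is approximately its surprisal divided by $\kappa$, capped at $m$ (Theorem~\ref{thm:depth}). Summed over all layers, the signal is within sharp constant factors of the Shannon entropy (Theorem~\ref{thm:entropy}).
\item The limit $\epsilon$ predicted in \cite{odw} is correct (Corollary~\ref{cor:collapse}). Unimodality fails even on a two-token vocabulary (Corollary~\ref{cor:osc}). It holds in a high-entropy limit under a log-concavity condition (Corollary~\ref{cor:limit}).
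\end{enumerate}

\noindent{\bf Implications:}
\begin{enumerate}[leftmargin=*,nosep]
\item {\bf Logarithmically many layers suffice.} For a vocabulary $\V$, layers beyond $O(\ln(T|\V|))$ cannot raise the TPR by more than the error term.
\item {\bf The collapse comes much later.} Take Bernoulli(0.5) values, $\epsilon=1\%$, and long texts with $h$ nats of entropy per token. The TPR falls through $1/2$ between $1.53h^2T$ and $2.70h^2T$ layers.
\item {\bf Biased coins can do better.} In the high-entropy limit, the supremum of the efficiency over all $g$-value distributions is 35\% above that of Bernoulli(0.5) (Theorem~\ref{thm:best}).
\end{enumerate}

\section{Background}

\subsection{Tournament Sampling}

Let $\V$ be a finite vocabulary with $|\V|\ge2$, and let $P_t=p_{LM}(\cdot\mid x_{<t})$ be the next-token distribution. It may depend arbitrarily on the prefix. Step $t$ uses a fresh \emph{table} $(g_\ell(y))_{\ell\ge1,y\in\V}$ of independent samples from a distribution $f_g$; see Appendix~\ref{app:hyp}. We write $\PP_0$ and $\E_0$ for the law of a table and its expectation.

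A match in layer $\ell$ is played between two independent winners of layer $\ell-1$, with ties broken by a fair coin. Starting from $p_0=p$, the winner's law given the table therefore satisfies \cite{synthid}
\begin{equation}\label{eq:update}
p_\ell(x)=p_{\ell-1}(x)\Big(1+\sum_y p_{\ell-1}(y)\sgn\big(g_\ell(x)-g_\ell(y)\big)\Big).
\end{equation}
The token $x_t$ is drawn from $p_m$, started at $p_0=P_t$. Its $g$-value in layer $\ell$ is denoted $g_{t,\ell}$. Since $p_\ell(x)\ge p_{\ell-1}(x)^2$, the support never shrinks.

\subsection{$g$-Value Distribution, Score Function, and Detection Metric}

{\bf $g$-Value Distribution:} We allow any nondegenerate $f_g$ on $[0,1]$, with mean $\mu$ and variance $\sigma^2$. For independent $g,g'\sim f_g$, let $\psi(a)=\E\sgn(a-g')$, so that $\E\psi(g)=0$. Define the positive constants
\[
\gamma=\E[g\psi(g)]=\tfrac12\E|g-g'|,\qquad \beta=\E\psi(g)^2,\qquad
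\kappa=\E\big[(1+\psi(g))\ln(1+\psi(g))\big].
\]
For Bernoulli(0.5), $\gamma=1/4$ and $\kappa=\frac14\ln\frac{27}{16}\approx0.131$. For Uniform(0,1), $\gamma=1/6$ and $\kappa=\ln2-\frac12\approx0.193$.

\noindent{\bf Score and Detection Metric:} Fix $\epsilon\in(0,1)$ and assume $n=mT\ge2$. Let $\Phi$ be the standard normal CDF and $z=\Phi^{-1}(1-\epsilon)$. With the threshold of \cite{odw}, set
\[
\MS=\frac1n\sum_{t,\ell}g_{t,\ell},\qquad \tau=\mu+\frac{z\sigma}{\sqrt n},\qquad \TPR_m=\PP(\MS>\tau),
\]
where $\PP$ refers to watermarked generation. By the Berry--Esseen theorem, the FPR is $\epsilon+O(n^{-1/2})$.

\emph{Throughout, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $f_g$ and $\epsilon$.}

\subsection{Preliminaries}

For a distribution $p$, write $I(x)=-\ln p(x)$ for the surprisal, $H(p)$ for the entropy in nats, and $C(p)=\sum_xp(x)^2$ for the collision probability. Sums over tokens run over the support. Let $I_t=-\ln P_t(x_t)$.

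\begin{definition}[Effective depth]
The effective depth of $x$ under $p$ is
\[
d_m(p,x)=\frac1{p(x)}\sum_{\ell=0}^{m-1}\E_0\big[p_\ell(x)(1-p_\ell(x))\big].
\]
Its average and the truncated entropy of $p$ are
\[
A_m(p)=\sum_xp(x)d_m(p,x)=\sum_{\ell=0}^{m-1}\E_0[1-C(p_\ell)],\qquad
H_m(p)=\sum_xp(x)\min\Big(m,\frac{I(x)}\kappa\Big).
\]
\end{definition}

Lemma~\ref{lem:cond} shows that the text has law $p_{LM}$ for every $m$. It also shows that, given the text, the \emph{signal} $\sum_{\ell\le m}(g_{t,\ell}-\mu)$ has mean $\gamma d_m(P_t,x_t)$.

\section{Theoretical Analysis}

We first evaluate the signal, then derive the TPR, and finally describe its trend in $m$. {\bf The proofs are in the Appendix.}

\subsection{Score Function Analysis}

\begin{theorem}[Depth and surprisal]\label{thm:depth}
For all $p$, $x$ and $m\ge1$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\frac14\min(m,I(x))\le d_m(p,x)\lesssim\min(m,1+I(x))$, and $A_m(p)\asymp H_m(p)$;
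\item $\sum_xp(x)\,\big|d_m(p,x)-\min(m,I(x)/\kappa)\big|\lesssim\sqrt{H_m(p)}$.
\end{enumerate}
\end{theorem}

For the two distributions used by SynthID-Text we obtain the best constants.

\begin{theorem}[Signal and entropy]\label{thm:entropy}
Let $f_g$ be Bernoulli(0.5) and $\kappa'=\frac14\ln2$, or let $f_g$ be Uniform(0,1) and $\kappa'=\frac12\ln2$. For all $p$ and $m$,
\[
\kappa A_m(p)\le H(p)-\E_0H(p_m)\le\kappa'A_m(p),
\qquad
\frac{H(p)}{\kappa'}\le A_\infty(p)\le\frac{H(p)}\kappa .
\]
Neither constant in the bounds on $A_\infty$ can be improved uniformly over finitely supported $p$.
\end{theorem}

With Bernoulli(0.5) values, the expected number of ones in excess of chance, summed over all layers, is thus between $1$ and $1.325$ times the entropy in bits.

\subsection{TPR at a Given FPR}

For a text $x_{1:T}$, define
\[
\Lambda_m=\frac{\gamma}{\sigma\sqrt{mT}}\sum_{t=1}^Td_m(P_t,x_t).
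\]

\begin{theorem}[Main theorem]\label{thm:main}
For every language model and all $m,T$, there is a set of texts of probability at least $1-1/n$ on which
\[
\big|\PP(\MS>\tau\mid x_{1:T})-\Phi(\Lambda_m-z)\big|\lesssim\frac{\ln n}{\sqrt n}.
\]
Consequently,
\begin{equation}\label{eq:main}
\TPR_m=\E_{x_{1:T}\sim p_{LM}}\Phi(\Lambda_m-z)+O\Big(\frac{\ln n}{\sqrt n}\Big).
\end{equation}
\end{theorem}

Only the product $mT$ has to be large. No stationarity, mixing, or lower bound on token probabilities is required.

\begin{theorem}[The error term is tight]\label{thm:tight}
For Bernoulli(0.5) and Uniform(0,1), there is a sequence of two-token models and pairs $(m,T)$, with $n\to\infty$, along which the error in \eqref{eq:main} is $\gtrsim\ln n/\sqrt n$.
\end{theorem}

\subsection{TPR Trend Analysis}

Let $\mathcal H=\sum_tH(P_t)$ and $m_0=\lceil(12/\beta)\ln(T|\V|)\rceil$.

\begin{corollary}[Deep tournaments]\label{cor:collapse}
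For every model:
\begin{enumerate}[label=(\alph*),nosep]
\item $|\TPR_m-\epsilon|\lesssim(\E\mathcal H+\ln n)/\sqrt n$ for all $m$.
\item If $m'\ge m\ge m_0$, then $\TPR_{m'}\le\TPR_m+O(\ln n/\sqrt n)$.
\item If $f_g$ is as in Theorem~\ref{thm:entropy} and $m\ge m_0$, then
\[
\E\,\Phi\Big(\frac{c_-\mathcal H}{\sqrt n}-z\Big)-\Delta\le\TPR_m\le\E\,\Phi\Big(\frac{c_+\mathcal H}{\sqrt n}-z\Big)+\Delta,
\qquad \Delta\lesssim\frac{\ln n}{\sqrt n}+\frac{\ln|\V|}{\sqrt m},
\]
where $c_-=\gamma/(\sigma\kappa')$ and $c_+=\gamma/(\sigma\kappa)$.
\end{enumerate}
\end{corollary}

Numerically, $(c_-,c_+)\approx(2.885,3.822)$ for Bernoulli(0.5) and $(1.666,2.989)$ for Uniform(0,1). Suppose that $\V$ is fixed, $\epsilon<1/2$, $\mathcal H/T\to h>0$ in probability, and $m/T\to a>0$. Then the TPR is eventually above $1/2$ if $a<(c_-h/z)^2$, and below $1/2$ if $a>(c_+h/z)^2$. This gives the range quoted in the introduction.

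Before $m_0$, the curve can be far from unimodal.

\begin{corollary}[Arbitrarily many peaks]\label{cor:osc}
For every $f_g$, $k\ge1$ and $\zeta>0$, there are a two-token model with independent positions, a length $T$, and depths $m_1<m_1'<\dots<m_k<m_k'$ such that
\[
\TPR_{m_j}\ge1-\zeta\quad\text{and}\quad\TPR_{m_j'}\le\epsilon+\zeta\qquad(j=1,\dots,k).
\]
\end{corollary}

When the entropy is carried by a sparse set of high-entropy positions, the whole curve has a closed form.

\begin{corollary}[High-entropy limit]\label{cor:limit}
Consider models indexed by $\lambda\to\infty$, with $T$ and $\V$ allowed to vary. Suppose that $P_t$ is a point mass outside a deterministic set of $T'$ positions, where $T'\sqrt{\lambda/T}\to b\in(0,\infty)$. Suppose also that the empirical distribution of $I_t/\lambda$ on that set converges weakly, in probability, to the law of a random variable $J\ge0$. For $s>0$ and $m=\lceil s\lambda/\kappa\rceil$,
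\begin{equation}\label{eq:limit}
\TPR_m\longrightarrow\Phi\Big(b\sqrt{\rho}\;\frac{\E\min(s,J)}{\sqrt s}-z\Big),\qquad \rho=\rho(f_g)=\frac{\gamma^2}{\sigma^2\kappa}.
\end{equation}
Every law of $J$ occurs. If $a\mapsto\PP(J>e^a)$ is log-concave, the limit is unimodal in $s$.
\end{corollary}

The condition holds for constant, gamma and log-normal $J$. For constant $J$, the shift inside $\Phi$ first grows like $\sqrt m$ and then decays like $1/\sqrt m$. This is the two-branch shape proposed in \cite{odw}, with the peak now identified as the surprisal divided by $\kappa$. That is about $7.64$ layers per nat for Bernoulli(0.5), and $5.18$ for Uniform(0,1).

\noindent{\bf Intuitive Explanation:} While the eventual winner is improbable, each layer adds about $\gamma$ to its signal and typically about $\kappa$ to its log-probability. After $I/\kappa$ layers it mostly meets copies of itself, so later layers add only noise. Groups of tokens with very different surprisals run out at different depths, and each group can produce its own peak.

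\section{Discussions, Limitations and Future Work}

{\bf Optimal $g$-value Distribution.} After the depth is rescaled, the curve \eqref{eq:limit} depends on $f_g$ only through the \emph{efficiency} $\rho$.

\begin{theorem}\label{thm:best}
We have $\sup_{f_g}\rho(f_g)=1/(2\ln2-1)\approx2.589$. The supremum is approached by Bernoulli$(\theta)$ as $\theta\to0$.
\end{theorem}

For comparison, $\rho\approx1.726$ for Uniform(0,1), $1.911$ for Bernoulli(0.5), and $2.458$ for Bernoulli(0.1). Take $J\equiv1$ in \eqref{eq:limit}. The peak of the Bernoulli(0.1) curve is then strictly above the entire Bernoulli(0.5) curve, although it needs about $3.6$ times as many layers. So the optimality of Bernoulli(0.5) asserted in \cite[Theorem 12]{odw} does not hold in general. The argument there keeps the collision probabilities fixed as $\theta$ varies, whereas they depend on $\theta$ after the first layer.

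\noindent{\bf Limitations and Future Work.} Our results assume fresh, ideal pseudorandom values. They do not cover repeated seeds, edited text, or the frequency-based $g$-values used in the attack of \cite{odw}. We have not evaluated the constant in \eqref{eq:main}, and we ran no experiments. Since $\sqrt m\,\Lambda_m$ is nondecreasing, our leading term cannot fall as steeply as the drop from $0.88$ at 28 layers to $0.01$ at 100 layers reported in \cite{odw}. We do not know the cause of this difference.

\section{Related Work}

{\bf Analyses of SynthID-Text.} Dathathri et al.\ \cite{synthid} proved that the tournament is non-distortionary, computed the one-layer $g$-value distribution, and showed that the expected collision probability increases. The closest work to ours is \cite{odw}, from which we take the question and the prediction that the TPR tends to $\epsilon$.

\noindent{\bf Entropy across layers.} He et al.\ \cite{he} showed that the mutual information between token and table tends to $H(p)$. Chen et al.\ \cite{chen} proved that expected entropy and per-layer signal decrease. They also found experimentally that weaker layers can improve detection, which agrees with Theorem~\ref{thm:best}. Feng et al.\ \cite{feng} informally treat collision entropy as a budget shared by the layers. Gao et al.\ \cite{gao} proved $\E_0H(p_m)\le(|\V|-1)((2+\sqrt3)/4)^m$ for fair coins. These results do not determine the TPR of the mean score. For the Gumbel watermark, detection bounds in terms of entropy and related quantities appear in \cite{aaronson,lattimore}.

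\noindent{\bf Techniques.} The first half of Lemma~\ref{lem:pot} is a version for general $f_g$ of the square-root contraction in \cite{gao}. The same potential is standard for polar codes \cite{polar}. Conditioning on the winner is a Doob transform, used here as in size-biasing arguments for branching processes \cite{lpp}.

\section{Conclusion}

Up to a tight error term, the TPR of the mean score is a Gaussian function of the total effective depth of the text, averaged over texts. Effective depth is governed by surprisal. The distribution of surprisals therefore controls the peaks of the curve, and the total entropy controls its final collapse.

\appendix

\section{Working Hypothesis}\label{app:hyp}

The entries of the table at step $t$ are i.i.d.\ from $f_g$ and independent of all earlier tokens and tables. An unwatermarked text is independent of all tables. This is the usual model of an ideal hash with distinct seeds. It concerns the table before a token is selected. We assume nothing about independence of the selected values $g_{t,\ell}$.

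\section{Prerequisites}

{\bf Nonuniform Berry--Esseen bound} \cite{bikelis}. Let $S$ be a sum of independent variables whose third absolute central moments sum to $\Gamma$, and let $\Var S=s^2>0$. For an absolute constant $C_0$ and all real $y$,
\begin{equation}\label{eq:BE}
|\PP(S-\E S\le sy)-\Phi(y)|\le\frac{C_0\Gamma}{s^3(1+|y|)^3}.
\end{equation}

\noindent{\bf Log-concavity} \cite{prekopa}. If $f$ is log-concave and integrable at $-\infty$, then $a\mapsto\int_{-\infty}^af$ is log-concave.

\noindent{\bf Elementary inequalities.} Put $\varphi(w)=(1+w)\ln(1+w)-w$. Then
\begin{align}
y\ln^2y&\le(y-1)^2 &&(y\ge0),\label{eq:E1}\\
\sqrt{ab}&\le\tfrac12(a+b)-\tfrac1{12}(a-b)^2 &&(a,b\ge0,\ a+b\le3),\label{eq:E2}\\
(2\ln2-1)w^2&\le\varphi(w)\le w^2 &&(|w|\le1).\label{eq:E3}
\end{align}
The first is $|s|\le2|\sinh(s/2)|$ with $y=e^s$. The second follows from $\frac{a+b}2-\sqrt{ab}=\frac{(a-b)^2}{2(\sqrt a+\sqrt b)^2}$. The third holds because $\varphi(w)/w^2=\int_0^1\frac{1-s}{1+sw}\,ds$ decreases in $w$. In particular, $\kappa=\E\varphi(\psi(g))\le1$.

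\section{The Tournament Conditioned on Its Winner}

Fix $p$ and $x$, write $I=I(x)$ and $\eta=\beta/12$, and let $\G_\ell$ be generated by the first $\ell$ layers. Set
\[
u_\ell=p_\ell(x),\quad v_\ell=1-u_\ell,\quad c_\ell=\sum_{y\ne x}p_\ell(y)^2,\quad
N_m=\sum_{\ell=0}^{m-1}v_\ell,\quad Z=\sum_{\ell\ge0}(u_\ell v_\ell+c_\ell).
\]
If $p(x)=1$, then $v_\ell=c_\ell=0$ and the estimates below are trivial. Otherwise $0<u_\ell<1$ for all $\ell$.

For a single step we condition on $\G_\ell$, drop the index, and mark the next state by a prime. Equation \eqref{eq:update} becomes
\[
u'=u(1+vW),\qquad v'=v(1-uW),\qquad W=\sum_{y\ne x}\frac{p_\ell(y)}v\sgn(g(x)-g(y))\in[-1,1].
\]
Since $\E_0[W\mid g(x)]=\psi(g(x))$, we have $\E_0W=0$ and $\E_0W^2\ge\beta$. So $u_\ell$ is a $\PP_0$-martingale. Let $Q=Q_{p,x}$ be the law on infinite tables with density $u_\ell/u_0$ on each $\G_\ell$. Under $Q$, the next layer has conditional density $1+vW$.

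\begin{lemma}\label{lem:cond}
The watermarked text has law $p_{LM}$. Given the text, the $m$-layer tables are independent with laws $Q_{P_t,x_t}$. Under $Q$ and given $\G_\ell$, the value $g_{\ell+1}(x)$ has density $1+v_\ell\psi$ with respect to $f_g$. It has mean $\mu+\gamma v_\ell$ and variance $\sigma^2+O(v_\ell)$. Moreover, $\E_QN_m=d_m(p,x)$.
\end{lemma}
\begin{proof}
Let $G_t$ be the table at step $t$ and $p_{t,m}$ the resulting winner distribution. The joint law of text and tables is
\[
\prod_t\PP_0(dG_t)\,p_{t,m}(x_t)=\prod_tP_t(x_t)\,Q_{P_t,x_t}(dG_t).
\]
This gives the first two claims. The others follow from $\E_0[1+vW\mid g(x)]=1+v\psi(g(x))$ and $\E_Qv_\ell=\E_0[u_\ell v_\ell]/u_0$.
\end{proof}

\begin{lemma}[Two potentials]\label{lem:pot}
We have
\begin{gather}
\E_Qv_\ell\le e^{I/2-\eta\ell},\qquad \max\big(\E_0[1-C(p_\ell)],\ \E_0H(p_\ell)\big)\le\sqrt{|\V|}\,e^{-\eta\ell},\label{eq:decay}\\
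\E_0\Big[\sum_{\ell\ge j}u_\ell^2\sqrt{v_\ell}\;\Big|\;\G_j\Big]\le u_j\sqrt{v_j}/\eta.\label{eq:pot}
\end{gather}
\end{lemma}
\begin{proof}
Apply \eqref{eq:E2} with $a=1+vW$ and $b=1-uW$, whose difference is $W$. This gives $\E_0\sqrt{u'v'}\le(1-\eta)\sqrt{uv}$, and hence $\E_0\sqrt{u_\ell v_\ell}\le e^{-\eta\ell}\sqrt{p(x)}$. Both $uv$ and $-u\ln u$ are at most $\sqrt{uv}$, the latter by \eqref{eq:E1}. Dividing by $p(x)$, or summing over $x$, proves \eqref{eq:decay}.

Next, \eqref{eq:E2} gives $\sqrt{1-uW}\le1-uW/2-u^2W^2/12$. Multiply by $1+vW$, which is at least $u$, and take expectations:
\[
\frac{\E_0[u'\sqrt{v'}]}{u\sqrt v}\le1-u\Big(\frac v2+\frac{u^2}{12}\Big)\E_0W^2\le1-\eta u .
\]
So $u\sqrt v$ drops in expectation by at least $\eta u^2\sqrt v$. Telescoping gives \eqref{eq:pot}.
\end{proof}

The variable $Z$ measures the time spent in states where some token is heavy but $x$ has not yet won. The next lemma bounds it uniformly in $p$.

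\begin{lemma}\label{lem:Z}
For every $p$ and every integer $k\ge1$, $\ \sum_xp(x)\,\E_{Q_{p,x}}Z^k\le(16k/\eta)^k$.
\end{lemma}
\begin{proof}
We use $(\sum_\ell a_\ell)^k\le k!\sum_{\ell_1\le\dots\le\ell_k}a_{\ell_1}\cdots a_{\ell_k}$ for $a_\ell\ge0$. By \eqref{eq:pot},
\[
\E_Q\Big[\sum_{\ell\ge j}u_\ell v_\ell\;\Big|\;\G_j\Big]=\frac1{u_j}\E_0\Big[\sum_{\ell\ge j}u_\ell^2v_\ell\;\Big|\;\G_j\Big]\le\frac1\eta .
\]
Summing out $\ell_k,\dots,\ell_1$ in turn gives $\E_Q(\sum u_\ell v_\ell)^k\le k!\,\eta^{-k}$.

For $\sum c_\ell$ we average over the winner. Define
\[
K(q)=\sum_yq(y)\sqrt{1-q(y)}\le1,\qquad R(q)=\sum_yq(y)^2\sqrt{1-q(y)}.
\]
We claim $C(q)K(q)\le8R(q)$. If $\max q\le1/2$, then $R\ge C/\sqrt2$. If $\max q=1-\delta>1/2$, then $K\le2\sqrt\delta$ and $R\ge\sqrt\delta/4$. This proves the claim. Summing \eqref{eq:pot} over tokens now gives
\begin{equation}\label{eq:CR}
\E_0\sum_{\ell\ge0}R(p_\ell)\le\frac1\eta,\qquad
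C(p_j)\,\E_0\Big[\sum_{\ell\ge j}R(p_\ell)\;\Big|\;\G_j\Big]\le\frac{C(p_j)K(p_j)}\eta\le\frac8\eta R(p_j).
\end{equation}
Draw $x\sim p$ and then a table from $Q_{p,x}$. The table has marginal law $\PP_0$, and $x$ has law $p_\ell$ given $\G_\ell$. Therefore $\E[c_\ell\mid\G_\ell]=\sum_yp_\ell(y)^2(1-p_\ell(y))\le R(p_\ell)$. Use this for the last factor, and $c_\ell\le C(p_\ell)$ for the others:
\[
\E\Big(\sum_\ell c_\ell\Big)^k\le k!\;\E_0\sum_{\ell_1\le\dots\le\ell_k}C(p_{\ell_1})\cdots C(p_{\ell_{k-1}})R(p_{\ell_k})\le k!\,(8/\eta)^k .
\]
The last step applies \eqref{eq:CR} repeatedly. Finally, use $(a+b)^k\le2^{k-1}(a^k+b^k)$.
\end{proof}

\begin{lemma}\label{lem:N}
For every $m$, $\ \E_Q\big(N_m-\min(m,I/\kappa)\big)^2\lesssim1+d_m(p,x)+\E_QZ^2$.
\end{lemma}
\begin{proof}
{\bf Step 1: The drift of $\ln u$.} We show that
\begin{equation}\label{eq:drift}
\big|\E_Q\ln(u'/u)-\kappa v\big|\le4(uv+c).
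\end{equation}
Write $\psi=\psi(g(x))$, $a=1+vW$, and $b=1+v\psi=\E_0[a\mid g(x)]>0$. Then $\E_Q\ln(u'/u)=\E_0[a\ln a]$. Given $g(x)$, the signs in $W$ are independent, so
\[
\Var_0(a\mid g(x))\le c(1-\psi^2)\le c\,b\,(1-v\psi).
\]
Since $0\le a\ln(a/b)-a+b\le(a-b)^2/b$, it follows that
\[
0\le\E_0[a\ln a]-F(v)\le c,\qquad F(v):=\E_0[b\ln b]=\E_0\varphi(v\psi).
\]
The function $F$ is nonnegative and convex, with $F(0)=0$ and $F(1)=\kappa\le1$. Hence $0\le\kappa v-F(v)\le v$.

Let $F_g$ be the CDF of $f_g$. We have $F_g(g)\le1+\psi(g)\le2$ and $\PP_0(F_g(g)\le s)\le s$. Thus $F'(v)\le\E_0|\ln(1+\psi)|\le1+\ln2<2$, which gives $\kappa v-F(v)\le F(1)-F(v)\le2u$. Since $2\min(u,v)\le4uv$, \eqref{eq:drift} follows.

\noindent{\bf Step 2: The fluctuations.} By \eqref{eq:E1}, $\E_Q\ln^2(u'/u)=\E_0[a\ln^2a]\le v$. Let $\xi_j$ be the martingale part of $\ln(u_j/u_0)$ under $Q$, and let $\xi^*=\max_{j\le m}|\xi_j|$. Doob's inequality gives $\E_Q(\xi^*)^2\le4d_m(p,x)$. By \eqref{eq:drift},
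\begin{equation}\label{eq:path}
|I+\ln u_j-\kappa N_j|\le\xi^*+4Z\qquad(j\le m).
\end{equation}

\noindent{\bf Step 3: Comparison.} From above, $N_m\le m$, and $\kappa N_m\le I+\xi^*+4Z$ by \eqref{eq:path}. From below there are two cases. If $u_j\ge1/2$ for some $j<m$, then $\kappa N_m\ge\kappa N_j\ge I-\ln2-\xi^*-4Z$. Otherwise $m-N_m=\sum_{j<m}u_j\le2Z$. In either case $|N_m-\min(m,I/\kappa)|\lesssim1+\xi^*+Z$. Square and take expectations.
\end{proof}

\section{Proofs for the Mean Score}

\subsection{Proof of Theorem \ref{thm:depth}}

(a) If $u_0>1/2$, then $N_m\ge v_0\ge I/2$. If $u_0\le1/2$, then $u_\ell\le2^\ell u_0\le1/2$ for the first $\lfloor I/\ln2\rfloor\ge I/2$ indices. In both cases $N_m\ge\frac14\min(m,I)$. For the upper bound, $d_m\le m$, and \eqref{eq:decay} gives $d_m\le\sum_\ell\min(1,e^{I/2-\eta\ell})\lesssim1+I$.

Averaging the lower bound gives $A_m\gtrsim H_m$. For the converse, let $x^*$ be a most likely token of $p$. Since
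\[
p_\ell(x^*)(1-p_\ell(x^*))=\sum_{y\ne x^*}p_\ell(y)p_\ell(x^*)\le\sum_{y\ne x^*}p_\ell(y)(1-p_\ell(y)),
\]
we have $A_m\le2\sum_{y\ne x^*}p(y)d_m(p,y)$. Every $y\ne x^*$ has $I(y)\ge\ln2$, so $d_m(p,y)\lesssim\min(m,I(y))$. Hence $A_m\lesssim H_m$.

(b) By Cauchy--Schwarz and Lemmas~\ref{lem:Z} and~\ref{lem:N}, the left side is $\lesssim\sqrt{1+A_m}$. This suffices when $H_m\ge1$. When $H_m<1$, the left side is at most $A_m+H_m\lesssim H_m\le\sqrt{H_m}$. \qed

\subsection{Proof of Theorem \ref{thm:entropy}}

Write one layer as $p_1(x)=p(x)(1+w_x)$. Since $\E_0w_x=0$, the expected loss of entropy is
\[
D(p):=H(p)-\E_0H(p_1)=\E_0\sum_xp(x)\varphi(w_x).
\]
We prove
\begin{equation}\label{eq:onelayer}
\kappa(1-C(p))\le D(p)\le\kappa'(1-C(p)).
\end{equation}
The first claim then follows by telescoping, and the second from \eqref{eq:decay}.

For both distributions, the reflection $g\mapsto1-g$ preserves $\PP_0$ and negates every $w_x$. So in $D(p)$ we may replace $\varphi$ by its even part
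\[
\varphi_e(w)=\sum_{j\ge1}\frac{w^{2j}}{2j(2j-1)}\le w^2\ln2 .
\]
The function $\chi(w)=\varphi_e(w)/w$ is continuous and convex on $[0,1]$, with $\chi(0)=0$ and $\chi(1)=\ln2$.

\noindent{\bf Bernoulli(0.5):} Let $a=\sum_yp(y)g(y)$. Then $w_x=g(x)-a$, and
\[
\sum_xp(x)\varphi_e(w_x)=a(1-a)\big(\chi(a)+\chi(1-a)\big).
\]
By convexity, the last factor lies between $2\chi(1/2)=4\kappa$ and $\ln2=4\kappa'$. Since $\E_0[a(1-a)]=(1-C(p))/4$, we obtain \eqref{eq:onelayer}.

\noindent{\bf Uniform(0,1):} Partition $[0,1]$ into intervals of lengths $p(x)$, ordered by increasing $g(x)$. If $s_x$ is the midpoint of the interval of $x$, then $1+w_x=2s_x$. The midpoint rule for $(2s-1)^2$ gives
\[
\sum_xp(x)w_x^2=\frac13\Big(1-\sum_xp(x)^3\Big)\le\frac{1-C(p)}2 .
\]
The inequality holds because $1-3C(p)+2\sum_xp(x)^3$ is the probability that three samples are distinct. This proves the upper bound.

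For the lower bound, put $f(s)=2s\ln(2s)$, so that $D(p)=\E_0\sum_xp(x)f(s_x)$ and $\int_0^1f=\kappa$. The error of the midpoint rule on an interval is the integral of $f''$ against a nonnegative kernel that translates with the interval. As $f''$ is decreasing, the error on an interval of length $h$ is at most the error on $[0,h]$. That error is $\int_0^hf-hf(h/2)=\kappa h^2$. Hence $D(p)\ge\kappa-\kappa C(p)$.

\noindent{\bf Sharpness:} For $p$ uniform on $k\to\infty$ tokens, letting $m\to\infty$ in Theorem~\ref{thm:depth}(b) gives $A_\infty=(\ln k)/\kappa+O(\sqrt{\ln k})$. So $\kappa$ is sharp.

Now take $p=(1-\delta,\delta)$ and let $\alpha=\PP_0(g\ne g')$, so that $\kappa'=\frac\alpha2\ln2$. At a state $(u,v)$ we have $1-C=2uv$ and $D=\alpha uv(\chi(u)+\chi(v))$. Thus $D/(1-C)\to\kappa'$ as $uv\to0$. Also $\E_0[u'v']=uv-\alpha u^2v^2$, so $\sum_\ell\E_0[u_\ell^2v_\ell^2]\le\delta/\alpha$. For fixed $\zeta>0$, states with $uv\ge\zeta$ therefore contribute at most $2\delta/(\alpha\zeta)$ to $A_\infty$. This is negligible against $A_\infty\asymp\delta\ln(1/\delta)$. Since $H(p)=\sum_\ell\E_0D(p_\ell)$, letting $\delta\to0$ and then $\zeta\to0$ gives $H(p)/A_\infty(p)\to\kappa'$. \qed

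\subsection{Proof of Theorem \ref{thm:main}}

Let $L=\ln n$. By adjusting the constant, we may assume that $n$ is large.

\noindent{\bf Step 1: Good texts.} Let $k=\lceil L\rceil$. Call a text \emph{good} if $\E_{Q_{P_t,x_t}}Z^2\le(32ek/\eta)^2$ for all $t$. By Jensen's inequality and Lemma~\ref{lem:Z},
\[
\sum_xp(x)\big(\E_{Q_{p,x}}Z^2\big)^k\le(32k/\eta)^{2k}.
\]
By Markov's inequality, each position violates the condition with probability at most $e^{-2k}\le n^{-2}$, whatever the prefix. So the text is good with probability at least $1-1/n$.

Condition on a good text. By Lemma~\ref{lem:cond}, the positions are now independent. Write $d_t=d_m(P_t,x_t)$ and $\Lambda=\Lambda_m$, so that $\sum_td_t\asymp\Lambda\sqrt n$.

\noindent{\bf Step 2: Late layers are noise.} Let $k_t=\min(m,\lceil(I_t+2L)/\eta\rceil)$. By Theorem~\ref{thm:depth}(a) and \eqref{eq:decay},
\begin{equation}\label{eq:kt}
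k_t\lesssim L+d_t,\qquad \sum_{k_t\le\ell<m}\E_{Q_{P_t,x_t}}v_\ell\lesssim n^{-2}.
\end{equation}
Replace the values $g_{t,\ell}$ with $\ell>k_t$ by fresh samples from $f_g$, one at a time, starting from the last layer. By Lemma~\ref{lem:cond}, replacing $g_{t,\ell+1}$ changes the joint law of the observed values by at most $\E v_\ell$ in total variation. The total change is $O(1/n)$.

It therefore suffices to estimate $\PP(S>z\sigma\sqrt n)$, where $S$ is the sum of $n-\sum_tk_t$ centered samples from $f_g$ and of the blocks
\[
Y_t=\sum_{\ell=1}^{k_t}(g_{t,\ell}-\mu).
\]
All these summands are independent. By \eqref{eq:kt}, $\E S=\sigma\sqrt n\,\Lambda'$ with $\Lambda'=\Lambda+O(1/n)$.

\noindent{\bf Step 3: Moments of a block.} Write $Y_t=M_t+\gamma B_t$, where $B_t$ is the variable $N_{k_t}$ at position $t$. Then $0\le B_t\le k_t$ and $\E B_t\le d_t$. By Lemma~\ref{lem:cond}, $M_t$ is a sum of $k_t$ martingale differences bounded by one, and $\E M_t^2=k_t\sigma^2+O(d_t)$. Azuma's inequality gives $\E|M_t|^3\lesssim k_t^{3/2}$. We claim that
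\begin{equation}\label{eq:block}
\Var B_t+|\Cov(M_t,B_t)|\lesssim Ld_t .
\end{equation}
If $d_t\le L$, then $k_t\lesssim L$, and both $\E B_t^2$ and $|\E M_tB_t|$ are at most $k_td_t$. If $d_t>L$, then $k_t\lesssim d_t$. Lemma~\ref{lem:N} and goodness give $\Var B_t\lesssim d_t+L^2\lesssim Ld_t$. Cauchy--Schwarz then gives $|\Cov(M_t,B_t)|\lesssim\sqrt{d_t\cdot Ld_t}$. This proves \eqref{eq:block}.

Summing over $t$, we obtain
\[
\Var S=n\sigma^2(1+\omega),\qquad|\omega|\lesssim L\Lambda/\sqrt n .
\]
By \eqref{eq:kt} and \eqref{eq:block},
\[
\E|Y_t-\E Y_t|^3\lesssim k_t^2+k_t\Var B_t\lesssim Lk_t+L(L+d_t)d_t .
\]
The third absolute central moments of all summands of $S$ therefore add up to
\[
\Gamma\lesssim Ln+L^2\Lambda\sqrt n+L\Lambda^2n\lesssim Ln(1+\Lambda)^2 .
\]

\noindent{\bf Step 4: Normal approximation.} Suppose $|\omega|\le1/2$, and put $y=(\Lambda'-z)/\sqrt{1+\omega}$. Then $1+|y|\gtrsim1+\Lambda$, so \eqref{eq:BE} gives
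\[
|\PP(S>z\sigma\sqrt n)-\Phi(y)|\lesssim\frac{Ln(1+\Lambda)^2}{n^{3/2}(1+\Lambda)^3}\le\frac L{\sqrt n}.
\]
By the mean value theorem,
\[
|\Phi(y)-\Phi(\Lambda'-z)|\lesssim\frac{L\Lambda}{\sqrt n}\,|\Lambda'-z|\,e^{-(\Lambda'-z)^2/3}\lesssim\frac L{\sqrt n}.
\]
Replacing $\Lambda'$ by $\Lambda$ costs $O(1/n)$.

Suppose instead $|\omega|>1/2$. Then $\Lambda\gtrsim\sqrt n/L$ is large, so $\Lambda'-z\ge\Lambda/2$. Chebyshev's inequality gives $\PP(S\le z\sigma\sqrt n)\lesssim|\omega|/\Lambda^2\lesssim L/\sqrt n$. Also $1-\Phi(\Lambda-z)\lesssim1/\Lambda\lesssim L/\sqrt n$.

This proves the bound for every good text. Averaging over texts gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:tight}}

Let $m\to\infty$, $\delta=e^{-m}$, and $P_t=p=(1-\delta,\delta)$ for all $t$. By Theorem~\ref{thm:depth}(a),
\[
A_m\asymp\delta m,\qquad d_m(p,2)\asymp m,\qquad d_m(p,1)\le A_m/(1-\delta)\to0 .
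\]
Let $T$ be the least integer for which $\bar\Lambda:=\E\Lambda_m=\gamma A_m\sqrt T/(\sigma\sqrt m)$ is at least $|z|+1$. Then $\bar\Lambda\to|z|+1$, $T\asymp1/(\delta^2m)$, and $\ln n/\sqrt n\asymp\delta m$.

\noindent{\bf The TPR.} Without conditioning on the text, the variables $Y_t=\sum_{\ell\le m}(g_{t,\ell}-\frac12)$ are i.i.d. Put $S(y)=\sum_{\ell\le m}(g_\ell(y)-\frac12)$. In every layer, apply the map $(g(1),g(2))\mapsto(1-g(2),1-g(1))$. It preserves $\PP_0$ and the outcome of every comparison, hence also $p_m$. It sends $S(1)$ to $-S(2)$. For any bounded measurable $f$, therefore,
\[
\E f(|Y_t|)=\E_0\big[p_m(1)f(|S(1)|)+p_m(2)f(|S(2)|)\big]=\E_0f(|S(2)|).
\]
So $\E Y_t^2=m\sigma^2$ and $\E|Y_t|^3\lesssim m^{3/2}$. Since $\E Y_t=\gamma A_m$, we get $\Var Y_t=m\sigma^2(1-O(\delta^2m))$. By \eqref{eq:BE},
\[
\TPR_m=\Phi(\bar\Lambda-z)+O(T^{-1/2})=\Phi(\bar\Lambda-z)+O(\delta\sqrt m).
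\]

\noindent{\bf The leading term.} We have
\[
\Lambda_m-\bar\Lambda=\frac{\gamma\,(d_m(p,2)-d_m(p,1))}{\sigma\sqrt n}\,(B-T\delta),\qquad B\sim\mathrm{Binomial}(T,\delta).
\]
As $T\delta\to\infty$, this variable has variance $\asymp\delta m$ and third absolute moment $O((\delta m)^{3/2})$. Taylor's theorem gives
\[
\E\,\Phi(\Lambda_m-z)=\Phi(\bar\Lambda-z)+\tfrac12\Phi''(\bar\Lambda-z)\Var\Lambda_m+O((\delta m)^{3/2}).
\]
Since $\Phi''(|z|+1-z)<0$, the TPR exceeds the leading term by an amount $\asymp\delta m$. \qed

\subsection{Proof of Corollary \ref{cor:collapse}}

We use \eqref{eq:main} and the fact that $\Phi$ is increasing and Lipschitz.

(a) We have $\Phi(-z)=\epsilon$. Theorem~\ref{thm:depth}(a), applied given each prefix, yields $\E\Lambda_m\lesssim\E\mathcal H/\sqrt n$.

(b) The law of the text does not depend on the depth. By \eqref{eq:decay},
\[
\E(\Lambda_{m'}-\Lambda_m)_+\lesssim\frac1{\sqrt n}\sum_t\E\big[A_{m'}(P_t)-A_m(P_t)\big]\lesssim\frac{T\sqrt{|\V|}\,e^{-\eta m}}{\sqrt n}\le\frac1{\sqrt n}.
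\]
The error in \eqref{eq:main} at depth $m'$ is also $O(\ln n/\sqrt n)$.

(c) The terms $d_m(P_t,x_t)-A_m(P_t)$ are martingale differences. Their second moments are $\lesssim\E(1+I_t)^2\lesssim\ln^2|\V|$, because $\PP(I_t>\ln|\V|+s)\le e^{-s}$. Replacing each $d_m(P_t,x_t)$ by $A_m(P_t)$ thus changes $\Lambda_m$ by $O(\ln|\V|/\sqrt m)$ in $L^1$. For $m\ge m_0$, Theorem~\ref{thm:entropy} and \eqref{eq:decay} give $(\mathcal H-1)/\kappa'\le\sum_tA_m(P_t)\le\mathcal H/\kappa$. \qed

\subsection{Proof of Corollary \ref{cor:osc}}

Fix $b>0$ and an integer $q\ge2$. For $i=1,\dots,k$, let $\delta_i=\exp(-q^{2i})$, and give $T_i=\lceil b\sqrt T/(\delta_iq^i)\rceil$ positions the distribution $(1-\delta_i,\delta_i)$. Make all other positions deterministic. This is possible for large $T$.

By Theorem~\ref{thm:depth}(a), the $i$th distribution has $A_m\asymp\delta_i\min(m,q^{2i})$. For fixed $m$ and $T\to\infty$, we have $\Var\Lambda_m\lesssim m\sum_iT_i/T\to0$. By \eqref{eq:main}, $\TPR_m\to\Phi(a_m-z)$, where
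\[
a_m=\lim_{T\to\infty}\E\Lambda_m\asymp b\sum_{i=1}^k\frac{\min(m,q^{2i})}{q^i\sqrt m}.
\]
The implied constants do not depend on $b$, $q$ or $k$. At $m_j=q^{2j}$ the sum is at least $1$. At $m_j'=q^{2j+1}$ it equals $\sum_iq^{-|j+1/2-i|}\le4/\sqrt q$. Choose $b$ large, then $q$ large, and then $T$ large. \qed

\subsection{Proof of Corollary \ref{cor:limit}}

Deterministic positions have effective depth zero. At the other positions, replace $d_m(P_t,x_t)$ by $\min(m,I_t/\kappa)$. By Theorem~\ref{thm:depth}(b) and $H_m\le m$, this changes $\Lambda_m$ in $L^1$ by $O(T'/\sqrt T)$, which tends to zero. Since $y\mapsto\min(s,y)$ is bounded and continuous,
\[
\Lambda_m=\frac{\gamma\,T'\lambda/\kappa}{\sigma\sqrt{s\lambda T/\kappa}}\,\E\min(s,J)+o_{\PP}(1)\longrightarrow b\sqrt\rho\;\frac{\E\min(s,J)}{\sqrt s}
\]
in probability. Now \eqref{eq:main} gives \eqref{eq:limit}.

To realize a given law, take $T'=\lceil\lambda\rceil$ and $T=\lceil\lambda T'^2/b^2\rceil$. For $t\le T'$, let $P_t$ be uniform on $\lceil e^{\lambda j_t}\rceil$ tokens, where $j_t$ is the $t/(T'+1)$ quantile of $J$.

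Finally, with $s=e^a$,
\[
\frac{\E\min(s,J)}{\sqrt s}=e^{-a/2}\int_{-\infty}^ae^y\,\PP(J>e^y)\,dy .
\]
Under the stated condition the integrand is log-concave. Hence the right side is log-concave in $a$, and so unimodal. \qed

\subsection{Proof of Theorem \ref{thm:best}}

By Cauchy--Schwarz, $\gamma^2=\Cov(g,\psi(g))^2\le\sigma^2\beta$. By \eqref{eq:E3}, $\kappa\ge(2\ln2-1)\beta$. Hence $\rho\le1/(2\ln2-1)$.

For Bernoulli$(\theta)$ we have $\psi(g)=g-\theta$ and $\gamma=\sigma^2=\theta(1-\theta)$. Therefore, as $\theta\to0$,
\[
\rho=\frac{\theta(1-\theta)}{\theta\varphi(1-\theta)+(1-\theta)\varphi(-\theta)}\longrightarrow\frac1{\varphi(1)}=\frac1{2\ln2-1}.
\]
This matches the upper bound. \qed

\end{document}
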